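# Greedy sensor selection versus convex relaxation on Gaussian pools: exact gains and the best greedy rule

Claude

*Autonomous unpublished manuscript*

## I. ABSTRACT

We ask whether greedy log-determinant sensor selection really outperforms the rounded convex relaxation on the random instances used to compare them. We select $k=\lfloor\kappa n\rfloor$ of $m=\lfloor\mu n\rfloor$ independent isotropic Gaussian sensors in dimension $n\to\infty$. The criterion is maximum a posteriori with an isotropic prior, or maximum likelihood with $\kappa>1$. Each method improves on blind selection by a constant times $\sqrt n$, and we determine both constants. Neither method dominates. For maximum likelihood, with a small ridge in the greedy algorithm and sufficiently large $\mu$, greedy selection wins below a critical budget $\kappa_c\approx1.74$ and loses above it. We then show that a ridge which decreases linearly during the run is asymptotically optimal among all rules that repeatedly take the sensor of highest score, where the score is any tie-free function of that sensor and the earlier selections. This rule beats the relaxation at every fixed $\kappa$ once $\mu$ is large. For maximum likelihood on certain small pools, the relaxation beats all such rules by an unbounded factor.

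*Index Terms:* Sensor selection, random matrices, inverse first-passage problem

## II. INTRODUCTION

A fusion center that can hear only $k$ of its $m$ sensors has two standard ways of choosing them. Joshi and Boyd [2] solve a convex relaxation and keep the $k$ largest weights. Shamaiah, Banerjee and Vikalo [1] add a small ridge to the information matrix and select greedily. Their simulations with Gaussian sensors favor the greedy method when $k$ is near the dimension $n$, and show the difference fading as $k$ grows. This raises two questions. Does the observed ranking hold in high dimension? And is a small ridge, which [1] introduces to make submodularity applicable, the right choice?

Worst-case analysis does not answer these questions. Guarantees are known for rounding [3], for greedy and local search [4], and for pivoting viewed as submodular maximization [5]. When $k$ is proportional to $n$, they leave a slack of order at least $n$ in the log determinant, whereas the two methods differ only at order $\sqrt n$ on Gaussian pools. Random matrix approximations have been used to design blind selection rules [6], but leading-order approximations give the same value to every subset of an isotropic pool.

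In this paper we compute the $\sqrt n$ terms. The constant for the relaxation is explicit. The constant for the greedy method comes from an inverse first-passage problem for a Gaussian process. We also find the ridge schedule that makes this process a martingale, and prove that no other score does better.

Several ideas are borrowed. Our class of greedy rules follows the priority algorithms of [7]. The optimal schedule is close in spirit to the method of conditional expectations, as used in [3], and to the moving barriers of [8]. The conditional law of the unselected vectors is also used in the analysis of partial pivoting [9]. The link between removing extreme particles and inverse first passage is known for Brownian particles [10]. We use an optimal stopping theorem from [11], a uniqueness argument of Loynes [12], and Gaussian interpolation in the manner of [13].

Section III sets up the model. Section IV analyzes greedy selection and identifies the best greedy rule. Section V compares these with the relaxation, and Section VI concludes. Proofs are in the Appendix.

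## III. SYSTEM MODEL AND SENSOR SELECTION PROBLEM

Sensor $i$ observes $a_i^Tx$ in independent Gaussian noise of variance $\sigma^2$. As in the simulations of [1], the vectors $a_1,\dots,a_m$ are independent with law $\gamma=\mathcal N(0,I_n/n)$ and are known to the fusion center. Fix $0<\kappa<\mu$, put $k=\lfloor\kappa n\rfloor$ and $m=\lfloor\mu n\rfloor$, and let $n\to\infty$.

### A. Maximum a posteriori and maximum-likelihood criteria

Write $M_S=\sum_{i\in S}a_ia_i^T$. The problem is
$$\max\ f(S)=\log\det(M_S+\varepsilon I)\quad\text{subject to } |S|=k. \tag{1}$$
A fixed $\varepsilon>0$ gives the maximum a posteriori criterion with prior covariance $(\sigma^2/\varepsilon)I$, and $\varepsilon=0$ gives the maximum-likelihood (ML) criterion. **Throughout, we assume that $\varepsilon>0$, or that $\varepsilon=0$ and $\kappa>1$.**

The convex relaxation is
$$\max\ \log\det\Big(\sum_iz_ia_ia_i^T+\varepsilon I\Big)\quad\text{subject to } 0\le z_i\le1,\quad\sum_iz_i=k. \tag{2}$$
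Let $S_{\rm rel}$ index the $k$ largest entries of its solution. No local search is applied afterwards.

### B. The gain over blind selection

For $t,r\ge0$ with $r>0$ or $t>1$, let $g(t,r)$ be the positive solution of the Marchenko–Pastur equation, and define $h(t,r)$ by
$$\frac1g=r+\frac t{1+g},\qquad h=\frac g{1+g}. \tag{3}$$
Note that $h<1$ and $th=1-rg\le1$. Put $g_*=g(\kappa,\varepsilon)$, $h_*=h(\kappa,\varepsilon)$, and
$$f_n=-n\log g_*+k\big(\log(1+g_*)-h_*\big).$$
The blind choice $S_0=\{1,\dots,k\}$ has $f(S_0)=f_n+O_P(\log^2n)$ (Appendix B). We therefore measure performance by
$$\operatorname{gain}(S)=\frac{f(S)-f_n}{\sqrt n}.$$
We write $q(u)$ for the point that a standard normal variable exceeds with probability $u$.

## IV. GREEDY SENSOR SELECTION

### A. Priority rules and ridge schedules

*Definition 1 [Priority rule]:* A priority rule selects vectors $v_1,\dots,v_k$ in order. At step $j$ it takes the unselected vector $a$ that maximizes a measurable score $\psi_j(a)=\psi_j(a;v_1,\dots,v_{j-1})$. The scores may depend on $n,m,k,\varepsilon$ and need not be efficiently computable. To exclude ties, we require the level sets of $\psi_j$ to be $\gamma$-null.

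*Definition 2 [Schedule]:* A schedule is a Lipschitz function $r:[0,\kappa]\to[0,\infty)$ with $r(t)>0$ whenever $t\le1$. We write $h_r(t)=h(t,r(t))$ and $t_j=\kappa j/k$.

Each schedule defines a priority rule.

---
**Algorithm 1** Greedy selection with schedule $r$

1. *Initialization:* Set $j=1$ and $M_0=0$.
2. *Selection:* Form $P_j=(M_{j-1}+r(t_j)I)^{-1}$. Let $v_j$ be the unselected vector that maximizes $a^TP_ja$.
3. *Update:* Set $M_j=M_{j-1}+v_jv_j^T$ and $j\leftarrow j+1$. Return to step 2 if $j\le k$.
---

A constant schedule gives the algorithm of [1]. For $m\ge n$, every schedule runs within the $O(n^2mk)$ bound stated there. The schedule of main interest is
$$r_*(t)=\varepsilon+\frac{\kappa-t}{1+g_*}. \tag{4}$$
For ML it is simply $r_*(t)=(1-1/\kappa)(\kappa-t)$. The added ridge stands in for the sensors that have yet to be selected. By (3), $g(t,r_*(t))=g_*$ for all $t$.

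### B. The gain of the greedy algorithm

Given a schedule $r$, let $Z^r$ and $B=Z^{r_*}$ be continuous, centered, jointly Gaussian processes on $[0,\kappa]$ with
$$E\,Z^{\rho}_sZ^{\tilde\rho}_t=\frac1{1-\min(s,t)\,h_\rho(s)h_{\tilde\rho}(t)},\qquad\rho,\tilde\rho\in\{r,r_*\}. \tag{5}$$
They are constructed in Appendix B. The process $Z^r$ describes the score of a typical sensor, and $B$ describes its contribution to the final objective. The process $B$ has independent increments and variance $V(t)=1/(1-h_*^2t)$.

*Theorem 1:* For every schedule $r$ there is a lower semicontinuous $b:[0,\kappa]\to[-\infty,\infty]$ such that $\tau_r=\inf\{t:Z_t^r\ge b(t)\}$, with $\inf\emptyset=\infty$, satisfies
$$P(\tau_r\le t)=t/\mu,\qquad0\le t\le\kappa. \tag{6}$$
The time $\tau_r$ is almost surely unique. The gain of Algorithm 1 converges in probability to
$$c(r)=\sqrt2\,h_*\,\mu\,E[B_{\tau_r};\,\tau_r\le\kappa]. \tag{7}$$

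*Proof:* See Appendix C.

### C. The best greedy rule

*Theorem 2:* Let $c_*=c(r_*)$. For every sequence of priority rules and every $\eta>0$,
$$P(\operatorname{gain}>c_*+\eta)\to0.$$
Thus Algorithm 1 with schedule (4) is asymptotically optimal among priority rules. Moreover,
$$\int_0^\kappa\frac{q(t/\mu)}{\sqrt{1-h_*^2t}}\,dt\ \le\ \frac{c_*}{\sqrt2\,h_*}\ \le\ \int_0^\kappa\frac{q(t/\mu)}{\sqrt{1-h_*^2\kappa}}\,dt. \tag{8}$$

*Proof:* See Appendix D.

The optimal schedule does not depend on the size of the pool.

## V. APPLICATION: GREEDY SELECTION VERSUS CONVEX RELAXATION

*Theorem 3:* Let $h_1=h(\mu,\varepsilon\mu/\kappa)$. The gain of $S_{\rm rel}$ converges in probability to
$$c_{\rm rel}=\sqrt2\,h_*\,\frac{\sqrt{1-\mu h_1^2}}{1-\kappa h_*h_1}\int_0^\kappa q(t/\mu)\,dt. \tag{9}$$
For ML this is
$$c_{\rm rel}=\frac{\mu\,e^{-q(\kappa/\mu)^2/2}}{\kappa\sqrt{\pi(1-1/\mu)}}.$$

*Proof:* See Appendix E.

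We now compare the constants. In all of these comparisons the limit $n\to\infty$ has been taken first.

*Theorem 4:*

(a) *Large pools.* Fix $\kappa$, $\varepsilon$ and a schedule $r$. Then
$$\lim_{\mu\to\infty}\frac{c(r)}{c_{\rm rel}}=J(r):=\frac1\kappa\int_0^\kappa\frac{\sqrt{1-th_r(t)^2}}{1-th_*h_r(t)}\,dt. \tag{10}$$
The unique maximizer of $J$ is $r_*$, and $J(r_*)=2/\big(1+\sqrt{1-\kappa h_*^2}\big)>1$.

(b) *The critical budget.* Let $\varepsilon=0$ and $r\equiv\varepsilon_0$, as in the experiment of [1]. As $\varepsilon_0\downarrow0$, $J(r)$ tends to
$$J_0(\kappa)=2-2\sqrt{\kappa-1}\,\arctan\frac1{\sqrt{\kappa-1}}+\frac{\sqrt{\kappa(\kappa-1)}-\operatorname{arsinh}\sqrt{\kappa-1}}{\kappa-1}.$$
There is $\kappa_c\in(1.74,1.75)$ such that $J_0>1$ on $(1,\kappa_c)$ and $J_0<1$ on $(\kappa_c,\infty)$. Hence, for each sufficiently small $\varepsilon_0$ and all $\mu\ge\mu_0(\kappa,\varepsilon_0)$, we have $c(r)>c_{\rm rel}$ if $\kappa<\kappa_c$, and $c(r)<c_{\rm rel}$ if $\kappa>\kappa_c$.

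(c) *Small pools.* Let $\varepsilon=0$, $\kappa=1+\delta$ and $\mu=1+2\delta$. As $\delta\downarrow0$,
$$c_*=O(\sqrt\delta),\qquad c_{\rm rel}\sim\sqrt{2\delta\log(1/\delta)}.$$

*Proof:* See Appendix F.

### A. Numerical values

The table evaluates the large-pool ML formulas. Each entry is a ratio to the gain of the relaxation.

| $k/n$ | $\downarrow1$ | 1.1 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|
| Vanishing ridge, $J_0$ | 2 | 1.405 | 1.064 | 0.962 | 0.902 |
| Schedule (4), $J(r_*)$ | 2 | 1.537 | 1.268 | 1.172 | 1.072 |

The large advantage near $k=n$ and its quick decay agree qualitatively with [1]. We do not estimate $\mu_0$, and do not claim that the reversal occurs at the pool sizes simulated there.

## VI. CONCLUSION

We determined the gains of greedy selection and of the rounded relaxation on isotropic Gaussian pools in the proportional limit. Their ranking depends on both the budget and the pool size. A linearly decreasing ridge gives an asymptotically optimal priority rule, and it strictly improves on any given constant ridge for large pools. The unregularized objective at $\kappa=1$ is outside our assumptions.

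## APPENDIX

Let $A$ have rows $a_i^T$, so that $G=\sqrt nA$ has standard normal entries. Constants $C,c>0$ do not depend on $n$, and "whp" means with probability tending to one. We use the following standard facts.

* An $L$-Lipschitz function of $G$ deviates from its mean or median by $x$ with probability at most $Ce^{-cx^2/L^2}$. For a Haar matrix in $SO(m)$ the bound is $Ce^{-cmx^2/L^2}$. Both use the Frobenius metric [14].
* For $a\sim\gamma$ and a fixed matrix $U$,
$$P\big(|a^TUa-n^{-1}\operatorname{tr}U|>x\|U\|_F/n\big)\le2e^{-cx}. \tag{11}$$
* If $Ee^{\lambda\xi}\le e^{\lambda^2s^2/2}$ for all $\lambda$, then Jensen's inequality gives, for any event $\mathcal E$,
$$|E[\xi\mid\mathcal E]|\le s\sqrt{2\log(1/P(\mathcal E))}. \tag{12}$$

### A. Resolvents of all subsets

Fix $d>0$. Call $(S,r)$ *regular* if $0\le r\le1/d$ and either $r\ge d$ or $|S|\ge(1+d)n$. For small enough $d$, every resolvent used below comes from a regular pair when $n$ is large.

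*Lemma 1:* Whp $\|A\|\le C$, and the following holds simultaneously for all regular $(S,r)$ and $(T,\tilde r)$ with $S\subseteq T$. Let $P=(M_S+rI)^{-1}$, $\tilde P=(M_T+\tilde rI)^{-1}$ and $s=|S|/n$. Let $g,h$ and $\tilde g,\tilde h$ be the values of (3) at $(s,r)$ and $(|T|/n,\tilde r)$. Then $\|P\|\le C$ and
$$\frac{\operatorname{tr}P}n=g+O\Big(\frac{\log n}{\sqrt n}\Big),\qquad\frac{\operatorname{tr}P\tilde P}n=\frac{g\tilde g}{1-sh\tilde h}+O\Big(\frac{\log n}{\sqrt n}\Big). \tag{13}$$

*Proof:* The bound on $\|A\|$ is standard. For a fixed unit vector $x$ and $|S|\ge n$, we have $P(x^TM_Sx\le\eta^2)\le(C\eta)^{|S|}$. Take an $\eta$-net of the sphere. The probability that $\|A\|\le C$ and $\lambda_{\min}(M_S)\le\eta^2$ for some $|S|\ge(1+d/2)n$ is then at most $2^m(3/\eta)^n(C\eta)^{(1+d/2)n}$. This tends to zero for small fixed $\eta$. So there is an event $\Omega$, holding whp, on which $A$, all regular resolvents, and their versions with one sensor removed are bounded.

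First fix the two pairs, and put $x=n^{-1}\operatorname{tr}P$ and $y=n^{-1}\operatorname{tr}P\tilde P$. Take the normalized trace of
$$I=rP+\sum_{i\in S}a_ia_i^TP,$$
and of this identity multiplied by $\tilde P$. Remove $a_i$ from the resolvents by the Sherman–Morrison formula and apply (11). Whp, up to errors $O(\log n/\sqrt n)$,
$$1=rx+\frac{sx}{1+x},\qquad\tilde g=ry+\frac{sy}{(1+g)(1+\tilde g)}.$$
The right side of the first equation has derivative bounded below for bounded $x\ge0$. This gives the first estimate in (13), which we have used for both resolvents in the second equation. By (3), the coefficient of $y$ is $(1-sh\tilde h)/g$, which is bounded below. This gives the second estimate.

On $\Omega$, the resolvent identity shows that $x$ and $y$ are $C/n$-Lipschitz in $G$. Extend them to all $G$ with the same constant. The medians of the extensions satisfy (13), and a deviation of $\log n/\sqrt n$ has probability at most $Ce^{-cn\log^2n}$. A union bound over the pairs of sets, and over a grid of ridges with spacing $1/n$, completes the proof. ∎

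### B. The gain as a stopped process

For an ordered selection $v_1,\dots,v_k$ and a schedule $r$, let $P_j$ be as in Algorithm 1, and define
$$Z_j^r(a)=\sqrt{\frac n2}\ \frac{a^TP_ja-n^{-1}\operatorname{tr}P_j}{g(t_j,r(t_j))}.$$
For $r=r_*$, write $R_j$ for $P_j$ and $B_j$ for $Z_j^r$.

**Expansion of the objective.** Put
$$\Delta=r_*(t_{j-1})-r_*(t_j)=\frac1{n(1+g_*)}+O(n^{-2}).$$
The potential $\log\det(M_j+r_*(t_j)I)$ starts at $-n\log g_*$ and ends at $f(S)$. Its $j$th increment is
$$\log(1+v_j^TR_jv_j)-\log\det(I+\Delta R_j).$$
Let $x_j=n^{-1}\operatorname{tr}R_j$, which is $g_*+O(\log n/\sqrt n)$ by Lemma 1. The log determinant here is $x_j/(1+g_*)+O(1/n)$. Expand the first logarithm about $1+g_*$. The terms linear in $x_j-g_*$ cancel. Hence, whp and for every ordered selection,
$$f(S)=f_n+h_*\sqrt{\frac2n}\sum_jB_j(v_j)+O\Big(\log^2n+\frac1n\sum_jB_j(v_j)^2\Big). \tag{14}$$
For $v_j=a_j$, the variables $B_j(v_j)1\{\|R_j\|\le C\}$ are martingale differences of bounded variance. This proves $f(S_0)=f_n+O_P(\log^2n)$.

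**Law of the selected vectors.** Fix a priority rule, and let $\mathcal F_j=\sigma(v_1,\dots,v_j)$. Define
$$\mathcal C_0=\mathbb R^n,\qquad\mathcal C_j=\mathcal C_{j-1}\cap\{\psi_j<\psi_j(v_j)\},\qquad\mathcal D_j=\mathcal C_{j-1}\setminus\mathcal C_j.$$
By induction, given $\mathcal F_{j-1}$, the $m_j=m-j+1$ unselected vectors are independent with law $\gamma(\cdot\mid\mathcal C_{j-1})$. Relative to this law, $v_j$ has density $m_ju_j^{m_j-1}$, where
$$u_j(a)=\gamma\big(\psi_j<\psi_j(a)\mid\mathcal C_{j-1}\big).$$
The ratio $\gamma(\mathcal C_j)/\gamma(\mathcal C_{j-1})=u_j(v_j)$ is distributed as the maximum of $m_j$ uniform variables, independently of the past. So the numbers $\gamma(\mathcal C_j)$ are distributed as the decreasing order statistics of $m$ uniform variables. In particular,
$$\max_j|\gamma(\mathcal C_j)-1+j/m|=O_P(n^{-1/2}),\qquad E\gamma(\mathcal D_j)^{3/2}=O(n^{-3/2}). \tag{15}$$

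Let $\mathcal E_j\in\mathcal F_{j-1}$ be the event that $\|R_j\|\le C$ and $\gamma(\mathcal C_{j-1})\ge(1-\kappa/\mu)/2$. Whp all these events occur. On $\mathcal E_j$, the density of $v_j$ relative to $\gamma$ is at most $Cn$. Thus, for $\mathcal F_{j-1}$-measurable $U$,
$$P\big(|v_j^TUv_j-n^{-1}\operatorname{tr}U|>x\|U\|_F/n\ \big|\ \mathcal F_{j-1}\big)\le Cne^{-cx}. \tag{16}$$
In particular, $E[B_j(v_j)^2\mid\mathcal F_{j-1}]\le C\log^2n$ on $\mathcal E_j$.

**Passing to a test sensor.** We claim that
$$\frac1m\sum_jB_j(v_j)=\sum_j\int_{\mathcal D_j}B_j\,d\gamma+o_P(1). \tag{17}$$
Multiply the $j$th terms by $1_{\mathcal E_j}$. Each side then differs from its sum of conditional expectations by a martingale. On the left its variance is $O(\log^2n/n)$. On the right its variance is at most $C\sum_jE\gamma(\mathcal D_j)^{3/2}=o(1)$, by Hölder's inequality and $\int B_j^4\,d\gamma\le C$.

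A point $a\in\mathcal C_{j-1}$ falls in $\mathcal D_j$ with conditional probability $u_j(a)^{m_j}$. Therefore
$$E\Big[\int_{\mathcal D_j}B_j\,d\gamma\ \Big|\ \mathcal F_{j-1}\Big]=\frac{\gamma(\mathcal C_{j-1})}{m_j}\,E[B_j(v_j)u_j(v_j)\mid\mathcal F_{j-1}].$$
Since $E(1-u_j(v_j))^2\le2/m_j^2$, deleting $u_j(v_j)$ changes the last expectation by $O(\log n/n)$. By (15), the prefactor is $(1+O_P(n^{-1/2}))/m$ uniformly in $j$. This proves (17).

Now draw $a\sim\gamma$ independently of the pool, and write $E_a$ for expectation over $a$ alone. Set $\tau^n=t_j$ on $\mathcal D_j$ and $\tau^n=\infty$ on $\mathcal C_k$, treating $\infty$ as an isolated point. Let $Z^n$ and $B^n$ interpolate $Z_j^r(a)$ and $B_j(a)$ linearly at the times $t_j$, and be constant on $[0,t_1]$. By (14) and (17),
$$\operatorname{gain}=\sqrt2\,h_*\,\frac mn\,E_a[B^n_{\tau^n};\,\tau^n\le\kappa]+o_P(1). \tag{18}$$

**The limit.** By the subsequence criterion for convergence in probability, we may assume that any countable collection of our whp statements holds eventually, and that the $o_P(1)$ terms vanish, almost surely. We then fix the pools, so that only $a$ is random. By (15), the law of $\tau^n$ converges to (6).

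For symmetric $U,\tilde U$ we have $\operatorname{Cov}(a^TUa,a^T\tilde Ua)=2n^{-2}\operatorname{tr}U\tilde U$. Lemma 1 therefore gives the limiting covariances (5). Any fixed linear combination of values of $(Z^n,B^n)$ has the form $n^{-1/2}\sum_i\lambda_i(\xi_i^2-1)$, with bounded $\lambda_i$ and independent standard normal $\xi_i$. It is thus asymptotically normal.

The resolvent identity and $\operatorname{rank}(M_l-M_j)\le|l-j|$ give $\|P_l-P_j\|_F^2\le C|l-j|$. Hence $E_a|Z^n_t-Z^n_s|^4\le C|t-s|^2$, and likewise for $B^n$. By Kolmogorov's criterion, $(Z^n,B^n)$ converges in law, in the uniform topology, to a continuous Gaussian pair $(Z^r,B)$. Also $E_a\max_t|B^n_t|^2\le C$. Consequently, along any subsequence on which $(B^n,\tau^n)$ converges in law to $(B,\tau)$,
$$\operatorname{gain}\to\sqrt2\,h_*\,\mu\,E[B_\tau;\,\tau\le\kappa]. \tag{19}$$

### C. Proof of Theorem 1

**Uniqueness.** Suppose barriers $b_1,b_2$ have hitting times $\tau_1,\tau_2$ satisfying (6). Put $\tau=\min(\tau_1,\tau_2)$ and $\mathcal I=\{t:b_1(t)\le b_2(t)\}$. If $\tau\in\mathcal I$, then $\tau=\tau_1$. If $\tau\in[0,\kappa]\setminus\mathcal I$, then $\tau=\tau_2$. Thus
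$$P(\tau\le t)\le P(\tau_1\in[0,t]\cap\mathcal I)+P(\tau_2\in[0,t]\setminus\mathcal I)=t/\mu.$$
Since $\tau\le\tau_i$, it follows that $\tau=\tau_1=\tau_2$ almost surely.

**Existence and convergence.** In Algorithm 1, $Z_j^r$ is an increasing function of the score. So $\tau^n$ is the first time that the graph of $Z^n$ meets the compact set
$$\bigcup_j\big(\{t_j\}\times[Z_j^r(v_j),\infty]\big)\ \cup\ \big([0,\kappa]\times\{\infty\}\big).$$
Along a subsequence, these sets converge in the Hausdorff topology of $[0,\kappa]\times[-\infty,\infty]$. The limit is closed and upward closed, so it is the epigraph of a lower semicontinuous $b$. Let $\tau$ be its hitting time by $Z^r$. By Skorokhod representation, assume that $(Z^n,B^n)\to(Z^r,B)$ uniformly, almost surely.

Let $X_t=\max_{s\le t}(Z_s^r-b(s))$, so that $\{\tau\le t\}=\{X_t\ge0\}$. By (5), $Z_0^r$ is standard normal and independent of $Z^r-Z_0^r$. Hence $P(X_t=0)=0$ for each $t$.

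If $X_t<0$, then eventually $\tau^n>t$, since otherwise the hitting points would accumulate in the epigraph by time $t$. If $X_t>0$, choose $s\le t$ with $Z^r_s>b(s)$. Approximating $(s,b(s))$ by points of the discrete sets gives $\limsup\tau^n\le t$.

Apply these statements to rational $t$ and to $t=\kappa$. They give $\tau^n\to\tau$ almost surely, so $\tau$ satisfies (6). By uniqueness, every subsequence gives the same value in (19), namely (7). ∎

### D. Proof of Theorem 2

Consider any sequence of priority rules, and a subsequential limit $(B,\tau)$ as in (19). We first show that $\tau$ cannot anticipate $B$.

**The martingale property.** Fix rational $s<t$. Let $H$ be a continuous function, bounded by one, of finitely many values of $B^n$ at rational times up to $s$. We allow it to be multiplied by $1\{\tau^n\le u\}$ for a rational $u\le s$. If $t_j$ is the first grid point at or after $s$ with $j\ge1$, then
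$$\Lambda=E_a[H(naa^T-I)]$$
is $\mathcal F_j$-measurable. For symmetric $U$, Cauchy–Schwarz gives $|\operatorname{tr}\Lambda U|\le\sqrt2\|U\|_F$. So $\|\Lambda\|_F\le\sqrt2$.

By Sherman–Morrison and the resolvent identity, on the event of Lemma 1,
$$R_{i+1}-R_i=-\frac{R_iv_iv_i^TR_i}{1+v_i^TR_iv_i}+\Delta R_i^2+E_i,\qquad\|E_i\|_F\le C/n.$$
By (16), whp and for all $i>j$,
$$v_i^TR_i\Lambda R_iv_i=\frac{\operatorname{tr}\Lambda R_i^2}n+O\Big(\frac{\log n}n\Big),\qquad v_i^TR_iv_i=g_*+O\Big(\frac{\log n}{\sqrt n}\Big).$$
Also $|\operatorname{tr}\Lambda R_i^2|\le C\sqrt n$. The leading terms cancel because of the value of $\Delta$, leaving $\operatorname{tr}\Lambda(R_{i+1}-R_i)=O(\log n/n)$. Summing gives, for all $l>j$,
$$E_a\big[H(B^n_{t_l}-B^n_{t_{j+1}})\big]=\frac{\operatorname{tr}\Lambda(R_l-R_{j+1})}{g_*\sqrt{2n}}=O\Big(\frac{\log n}{\sqrt n}\Big).$$

Before fixing the pools in Appendix B, include this estimate for a countable determining family of functions $H$. In the limit, $B$ is a continuous martingale for the filtration
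$$\mathcal G_s=\sigma(B_u,1\{\tau\le u\}:u\le s).$$
Its quadratic variation is $V(t)-1$. By Lévy's theorem, its increments after $s$ are independent of $\mathcal G_s$.

**Optimal stopping.** We use [11, Corollary 1.1], with signs reversed. Let $W$ be a Brownian motion from zero in a filtration satisfying the usual conditions, and let $\nu$ be a law on $(0,\infty)$ with finite mean. There is an almost surely unique stopping time of law $\nu$ of the form $\inf\{u>0:W_u\ge\beta(u)\}$, with $\beta$ lower semicontinuous and possibly infinite. For every bounded, strictly decreasing $w$, it maximizes $E[W_Tw(T)]$ over all stopping times $T$ of law $\nu$.

Put $W_{V(t)}=B_t$. Fill in $[0,1]$ using an independent Brownian bridge, and continue independently after $V(\kappa)$. Let $T=V(\tau)$ if $\tau\le\kappa$, and $T=V(\kappa)+1$ otherwise. By the martingale property, $T$ is a stopping time of a filtration in which $W$ is Brownian.

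The same transformation turns $\tau_{r_*}$ into a barrier time with the same law as $T$. Take $w(u)=1\{u\le V(\kappa)\}+\eta e^{-u}$ and let $\eta\downarrow0$. This shows that every limit in (19) is at most $c_*$.

**Explicit bounds.** Now let $\tau=\tau_{r_*}$, with barrier $b$. Since $P(B_t\ge b(t))\le t/\mu$, we have $b(t)\ge\sqrt{V(t)}\,q(t/\mu)$. Together with $B_\tau\ge b(\tau)$, this gives the lower bound in (8). Optional stopping gives
$$E[B_\tau;\tau\le\kappa]=E[B_\kappa;\tau\le\kappa]=-E[B_\kappa;\tau=\infty]. \tag{20}$$
Among events of probability $\kappa/\mu$, the middle expectation is largest on an upper tail of $B_\kappa$. This gives the upper bound. ∎

### E. Proof of Theorem 3

Put $p=k/m$, $Q=(A^TA+(\varepsilon/p)I)^{-1}$, $K=AQA^T$ and $g_1=g(\mu,\varepsilon\mu/\kappa)$. Let
$$\ell_i=K_{ii},\qquad\ell(S)=\sum_{i\in S}\ell_i,\qquad\bar\ell=m^{-1}\operatorname{tr}K.$$
Then $0\preceq K\preceq I$, and $\bar\ell\to h_1>0$ in probability by Lemma 1. Given its spectrum, $K$ is a Haar rotation of a diagonal matrix. Concentration on $SO(m)$ shows that the entries of $K^\circ=K-\bar\ell I$ have fourth moments $O(n^{-2})$, and are whp all $O(\sqrt{\log n/n})$.

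**Step 1: rounding nearly maximizes $\ell(S)$.** Let $\Pi$ project onto $\mathbf1^\perp$, and let $\odot$ denote the entrywise product. We first show that
$$\|\Pi(K\odot K-\bar\ell^{\,2}I)\Pi\|=o_P(1). \tag{21}$$
Condition on the spectrum, and let $D=K^\circ\odot K^\circ-E[K^\circ\odot K^\circ]$. For sign vectors $u,v$, the function
$$u^T(K^\circ\odot K^\circ)v=\operatorname{tr}\big(\operatorname{diag}(u)K^\circ\operatorname{diag}(v)K^\circ\big)$$
is $C\sqrt n$-Lipschitz in the rotation. A union bound gives $\max_{u,v}|u^TDv|\le C\sqrt n$ whp. Hence
$$\operatorname{tr}D^4\le m^2\max_{i,j}|D_{ij}|^3\,\max_{u,v}|u^TDv|=O(\log^3n/\sqrt n).$$
By symmetry, $\|\Pi E[K^\circ\odot K^\circ]\Pi\|=O(1/n)$. Since $K\odot K=\bar\ell^{\,2}I+2\bar\ell\operatorname{diag}(K^\circ)+K^\circ\odot K^\circ$, (21) follows.

Write $z=p(\mathbf1+w)$ in (2), with $w\perp\mathbf1$. The objective has gradient $\ell$ at $w=0$. Its Hessian is $-K_w\odot K_w$, where
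$$K_w=A\big(Q^{-1}+A^T\operatorname{diag}(w)A\big)^{-1}A^T.$$
If $\|w\|_\infty\le\eta\le1/2$, then $(1+\eta)^{-1}K\preceq K_w\preceq(1-\eta)^{-1}K$. The Schur product theorem then gives $\|K_w\odot K_w-K\odot K\|\le C\eta$.

Let $w^\circ=\Pi\ell/\bar\ell^{\,2}$. We have $\|w^\circ\|_\infty=o_P(1)$ and $\|w^\circ\|_2=O_P(1)$. By (21), the projected gradient at $w^\circ$ has norm $o_P(1)$. Whp, a Euclidean ball in $\mathbf1^\perp$ of small fixed radius about $w^\circ$ is feasible, and the objective is uniformly strongly concave on it. By concavity, the global maximizer $w^*$ is therefore unique and satisfies $\|w^*-w^\circ\|_2=o_P(1)$. Since $S_{\rm rel}$ maximizes $\sum_{i\in S}w_i^*$,
$$\max_{|S|=k}\ell(S)-\ell(S_{\rm rel})\le\sqrt m\,\|w^*-w^\circ\|_2=o_P(\sqrt n). \tag{22}$$

**Step 2: smoothing.** By Lemma 1, whp and for all $|S|=k$,
$$f(S)=\operatorname{tr}\varphi_1(M_S),\qquad K=\varphi_2(AA^T).$$
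Here $\varphi_1,\varphi_2$ are deterministic smooth functions, with supports and derivatives bounded uniformly in $n$. They agree with $\log(x+\varepsilon)$ and $x/(x+\varepsilon/p)$ near a fixed interval that whp contains the spectra of all these $M_S$ and of $A^TA$, and $\varphi_2(0)=0$. From now on, define $f$, $K$ and $\ell$ by these formulas for every $A$.

For such a function $\chi$ and $\|U\|\le1$, the map $X\mapsto\operatorname{tr}U\chi(X)$ on symmetric matrices of order $O(n)$ has gradient norm at most $C\sqrt n$ and Hessian norm at most $C$, in the Frobenius metric. This follows by Fourier inversion and Duhamel's formula for $e^{itX}$. Apply it with $\chi(x)=\varphi_i(x^2)$ to the block matrix $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ and its submatrices. As functions of $G$, both $f(S)$ and $\ell(S)$ then satisfy
$$\|\nabla\|\le C,\qquad\|\nabla^2\|\le C/n. \tag{23}$$

**Step 3: covariances.** For $i\in S$ and $j\notin S$, set
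$$\alpha_n=nE[f(S)(\ell_i-\ell_j)],\qquad\theta_n=nE[\ell(S)(\ell_i-\ell_j)]=\tfrac n2E(\ell_i-\ell_j)^2.$$
Let $\partial$ differentiate along the rotation $\partial a_i=a_j$, $\partial a_j=-a_i$. This rotation preserves the law of $A$, and $\partial K_{ij}=\ell_j-\ell_i$. Integration by parts gives
$$\alpha_n=2nE[K_{ij}\,a_i^T\varphi_1'(M_S)a_j],\qquad\theta_n=2nEK_{ij}^2.$$
Let $Q^-$ and $R^-$ be $Q$ and $(M_S+\varepsilon I)^{-1}$ with sensors $i,j$ removed. Whp, Sherman–Morrison gives
$$K_{ij}=\frac{a_i^TQ^-a_j}{(1+g_1)^2+o_P(1)},\qquad a_i^T\varphi_1'(M_S)a_j=\frac{a_i^TR^-a_j}{1+g_*+o_P(1)}.$$
Given all vectors except $a_j$, the numerators times $\sqrt n$ are jointly Gaussian. Their covariances converge by (11) and (13). Both left sides times $\sqrt n$ have bounded fourth moments. Therefore
$$\alpha_n\to\alpha=\frac{2h_*g_1}{(1+g_1)^2(1-\kappa h_*h_1)},\qquad\theta_n\to\theta=\frac{2g_1^2}{(1+g_1)^4(1-\mu h_1^2)}. \tag{24}$$

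Put $y_i=\sqrt n(\ell_i-\bar\ell)$. Represent two rows of the Haar rotation by orthonormalizing two Gaussian vectors. The central limit theorem and the convergence of the spectral law of $K$ show that $y_1,y_2$ are asymptotically independent centered normals. Their variance is $\theta$, since $\theta_n=\frac12E(y_1-y_2)^2$. By exchangeability, the empirical law of the $y_i$ converges in probability to $\mathcal N(0,\theta)$. With the fourth-moment bound, this gives
$$\frac{\max_S\ell(S)-k\bar\ell}{\sqrt n}\to\sqrt\theta\int_0^\kappa q(t/\mu)\,dt\quad\text{in probability}. \tag{25}$$

Let $y_{(k)}$ be the $k$th largest of the $y_i$. For $\beta>0$,
$$\log\sum_Se^{\beta\sqrt n\,\ell(S)}-\beta\sqrt n\max_S\ell(S)\le\sum_i\log\big(1+e^{-\beta|y_i-y_{(k)}|}\big). \tag{26}$$
The right side has expectation $n(\zeta(\beta)+o(1))$. Here $\zeta(\beta)\to0$ as $\beta\to\infty$, because the normal law has no atoms.

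**Step 4: the residual is negligible.** Let $Y(S)$ be $f(S)-(\alpha_n/\theta_n)\ell(S)$ minus its expectation. By construction,
$$\operatorname{Cov}\big(Y(S),\ell(S)-\ell(T)\big)=0\qquad\text{whenever }|S|=|T|=k.$$
Let $G'$ be an independent copy of $G$, and put $G_u=uG+\sqrt{1-u^2}\,G'$. The Gaussian covariance identity is
$$\operatorname{Cov}(F_1,F_2)=\int_0^1E\langle\nabla F_1(G_u),\nabla F_2(G)\rangle\,du.$$
Consequently,
$$\Gamma(S,T)=\int_0^1\big\langle\nabla Y(S)(G_u),\nabla(\ell(S)-\ell(T))(G)\big\rangle\,du$$
has mean zero. It is $C/n$-Lipschitz in $(G,G')$ by (23). Hence $E\max_{S,T}|\Gamma(S,T)|\le C/\sqrt n$.

For $\eta\ge0$, define
$$\Psi(\eta)=E\log\sum_{S,\ s=\pm1}\exp\big(\sqrt n\,[\beta\ell(S)+\eta sY(S)]\big),$$
and let $\pi(S,s)$ be the normalized summands. Then $\Psi'(\eta)=\sqrt n\sum_{S,s}s\operatorname{Cov}(Y(S),\pi(S,s))$, and
$$\nabla\pi(S,s)=\sqrt n\,\pi(S,s)\sum_{T,s'}\pi(T,s')\,\nabla\big[\beta(\ell(S)-\ell(T))+\eta(sY(S)-s'Y(T))\big].$$
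The covariance identity and (23) give
$$|\Psi'(\eta)|\le\beta n\,E\max|\Gamma|+C\eta n\le C\beta\sqrt n+C\eta n.$$
Integrate this bound and use (26). The nonnegative variable
$$X=\max_S\big(\beta\ell(S)+\eta|Y(S)|\big)-\beta\max_S\ell(S)$$
then satisfies $EX\le\sqrt n\,(\zeta(\beta)+C\eta^2+o(1))$.

By (22), $\eta|Y(S_{\rm rel})|\le X+o_P(\sqrt n)$. Apply Markov's inequality, and let $n\to\infty$, then $\beta\to\infty$, then $\eta\downarrow0$. This yields $Y(S_{\rm rel})=o_P(\sqrt n)$.

Finally, (23) and concentration give $Ef(S)=f_n+o(\sqrt n)$ and $E\ell(S)=k\bar\ell+O_P(1)$ for deterministic $S$. By (22) and (25), the gain converges to $(\alpha/\sqrt\theta)\int_0^\kappa q(t/\mu)\,dt$. Substituting (24) gives (9). For ML, use $h_*=1/\kappa$ and $h_1=1/\mu$. ∎

### F. Proof of Theorem 4

**Large pools.** Put $L=\sqrt{2\log\mu}$, $\tau=\tau_r$ and $U_t=Z_t^r/\sqrt{\operatorname{Var}Z_t^r}$. The law of $(U,B)$ does not depend on $\mu$, and $\rho_t=E[U_tB_t]$ is the integrand in (10). For every $t$ we have $P(Z_t^r\ge b(t))\le\kappa/\mu$. Hence, on $\{\tau\le\kappa\}$,
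$$U_\tau\ge q(\kappa/\mu)=(1+o(1))L.$$

Partition $[0,\kappa]$ into intervals of length $\eta$. Fix one interval $\mathcal I$ and a point $t\in\mathcal I$. The event $\mathcal E=\{\tau\in\mathcal I\}$ has probability $\eta/\mu$. By Gaussian concentration of suprema and (12), the oscillations of $U$ and $B$ on $\mathcal I$ have conditional mean at most $(\omega+o(1))L$ given $\mathcal E$. Here $\omega\to0$ as $\eta\to0$, uniformly over the intervals. Thus
$$E[U_t\mid\mathcal E]\ge(1-\omega-o(1))L.$$

Write $B_t=\rho_tU_t+\tilde\rho_tU^\perp$, where $U^\perp$ is a standard normal independent of $U_t$. Applying (12) in every direction shows that the conditional mean of $(U_t,U^\perp)$ has norm at most $(1+o(1))L$. So $|E[U^\perp\mid\mathcal E]|\le(\sqrt{2\omega}+o(1))L$, and
$$E[B_\tau\mid\mathcal E]=\big(\rho_t+O(\sqrt\omega)+o(1)\big)L.$$
Sum over the intervals, let $\mu\to\infty$, and then let $\eta\to0$. This gives $c(r)\sim\sqrt2\,h_*L\int_0^\kappa\rho_t\,dt$. Since $h_1\le1/\mu$, (9) gives $c_{\rm rel}\sim\sqrt2\,h_*\kappa L$. This proves (10).

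The identity
$$(1-th_*h_r)^2-(1-th_r^2)(1-th_*^2)=t(h_r-h_*)^2$$
shows that $\rho_t\le(1-th_*^2)^{-1/2}$. For $t>0$, equality holds exactly when $r(t)=r_*(t)$. Integration gives the stated value of $J(r_*)$.

**The critical budget.** Here $h_*=1/\kappa$, and $h(t,\varepsilon_0)\to\min(1,1/t)$. The denominator in (10) is at least $1-h_*$, so dominated convergence gives
$$J_0(\kappa)=\int_0^1\frac{\sqrt{1-t}}{\kappa-t}\,dt+\frac1{\kappa-1}\int_1^\kappa\sqrt{1-1/t}\,dt.$$
These integrals evaluate to the stated formula. With $x=\kappa-1$, put
$$\Theta(x)=x(J_0-1)=\int_0^1\frac{x\sqrt u}{x+u}\,du-\int_0^x\Big(1-\sqrt{\frac u{1+u}}\Big)du.$$
Then $\Theta(0+)=0$, $\Theta'(0+)=1$, and $\Theta(x)\to-\infty$ as $x\to\infty$. Differentiate, integrate the first term by parts, and use
$$1-\sqrt{\frac x{1+x}}=\frac1\pi\int_0^1\sqrt{\frac u{1-u}}\,\frac{du}{x+u}.$$
The result is
$$\Theta'(x)=\int_0^1\frac{\sqrt u}{x+u}\Big(\frac32-\frac1{\pi\sqrt{1-u}}\Big)du-\frac1{x+1}.$$

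This is $\int(x+u)^{-1}d\nu(u)$ for a signed measure $\nu$ that is positive below $u_0=1-4/(9\pi^2)$ and negative above it. The ratio $(x+u_0)/(x+u)$ decreases in $x$ for $u<u_0$ and increases for $u>u_0$. Thus $(x+u_0)\Theta'(x)$ is strictly decreasing. So $\Theta$ first rises and then falls, and has exactly one positive zero. The values $J_0(1.74)\approx1.0004$ and $J_0(1.75)\approx0.9985$ locate it.

**Small pools.** The asymptotic formula for $c_{\rm rel}$ follows from Theorem 3 and $e^{-q(u)^2/2}/\sqrt{2\pi}\sim u\sqrt{2\log(1/u)}$ as $u\downarrow0$, applied with $u=\delta/\mu$.

Let $\tau=\tau_{r_*}$ and $\delta\le1$. By (20),
$$c_*=-\sqrt2\,h_*\,\delta\,E[B_\kappa\mid\tau=\infty].$$
Set $s_i=\max\{0,\kappa-(2^i-1)\delta\}$. If $s_i>0$, the increment $B_{s_i}-B_{s_{i+1}}$ has variance at most $V(s_i)\le4/(2^i\delta)$ and is independent of $\{\tau>s_{i+1}\}$. By (6),
$$P(\tau=\infty\mid\tau>s_{i+1})\ge2^{-i-1}.$$
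Apply (12) to each increment under this conditioning, and also to $B_0$. We obtain
$$|E[B_\kappa\mid\tau=\infty]|\le\sqrt{2\log(\mu/\delta)}+\sum_{i\ge0}\sqrt{\frac{8(i+1)\log2}{2^i\delta}}=O(\delta^{-1/2}).$$
Hence $c_*=O(\sqrt\delta)$. ∎
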